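# Adaptive Ellipse Tracking in Geometric Distance and the Price of Eccentricity

Claude

*Autonomous unpublished manuscript*

## I. Introduction

An ellipse fitted to a stream of measurements should stay close to the samples, and it should move no more than they require. Ruan and Fessler [1] approached this task by updating the direct fit of [2] over a sliding window or with discounting. They replace geometric distance by algebraic distance, study convergence with the data frozen, and assume that each new sample changes the problem only slightly. This leaves open how well a moving ellipse can be tracked by any method.

In this report we study that question in geometric distance, with no assumption on noise, drift or the arc covered by the data. A tracker sees each sample and then chooses an ellipse. It pays for its residuals and for the motion of the ellipse. We compare it with the best sequence of ellipses chosen in hindsight, among those with axis ratio at most $\kappa$. For large $\kappa$, we prove that the best worst-case ratio of the two costs, allowing an additive constant, satisfies

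$$\Omega(\kappa^{1/4})\le R_{\rm det}\le \kappa^{O(1)},\qquad \Omega(\log\kappa)\le R_{\rm rand}\le O(\log^2\kappa).$$

The first pair of bounds is for deterministic trackers. The second is for randomized trackers, on data that do not depend on their coin flips.

The upper bounds are independent of the length of the stream and of the positions and sizes of the ellipses. Thus circles, and ellipses of bounded axis ratio, can be tracked within a constant factor of hindsight, although the problem is not convex. Against the class of all ellipses, no tracker achieves a constant factor. Our upper bounds concern what a causal method can achieve; we make no claim about running time or memory.

## II. Ellipse Tracking Model For Streaming Data

We write an ellipse as the curve $E=\{c+Mu:|u|=1\}$, with $M$ symmetric positive definite, and identify it with $(c,M)$. Its *size* is the semi-major axis $a(E)=\|M\|$. Let $\mathcal E_\kappa$ be the set of ellipses with $\lambda_{\max}(M)\le\kappa\lambda_{\min}(M)$. This set is convex in $(c,M)$, and $\mathcal E_1$ consists of the circles. (Our $\kappa$ is not the condition number used in [1].) Motion is measured by

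$$d(E,E')=|c-c'|+\|M-M'\|, \tag{2.1}$$

which is within absolute factors of the Hausdorff distance between the enclosed regions [3]. The size, the leftmost abscissa and the distance $\operatorname{dist}(z,E)$ from a point to the curve are all 1-Lipschitz for $d$. A point $o$ is treated as the pair $(o,0)$.

Fix $p\ge1$; least squares is the case $p=2$. Implied constants depend only on $p$. At time $t$ the tracker receives a loss

$$f_t(E)=\sum_i\pi_{t,i}\operatorname{dist}(z_{t,i},E)^p, \tag{2.2}$$

with finitely many points and positive weights, and then chooses $E_t$. In a *single-sample stream*, $f_t(E)=\operatorname{dist}(z_t,E)^p/\lambda$ for a fixed smoothing parameter $\lambda>0$. Starting from a given $E_0\in\mathcal E_\kappa$, the cost is

$$\sum_{t=1}^T\big[f_t(E_t)+d(E_{t-1},E_t)\big]. \tag{2.3}$$

Let $\mathrm{OPT}_\kappa$ be the infimum of (2.3) over sequences in $\mathcal E_\kappa$. A tracker is *$R$-competitive against $\mathcal E_\kappa$* if, on every fixed stream, its expected cost is at most $R\cdot\mathrm{OPT}_\kappa$ plus a constant independent of the stream.

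A *path* on a stretch of consecutive losses assigns an ellipse to each of them. Its cost is computed as in (2.3), except that its first ellipse is reached for free. Its *length* is the motion part of the cost.

Earlier recursive fits, such as [1] and the Kalman filter of [4], carry no guarantee of this type. For convex losses, the problem goes back to Friedman and Linial [5] and was solved in [6–8]. Beyond convexity, Bubeck, Rabani and Sellke [9] gave competitive algorithms for clustering losses (see also [10]). They also showed that two servers cannot chase planar convex sets competitively. To our knowledge, no competitive bound for (2.3) was known even for circles.

We use three published results.

- **(F1)** For nonnegative convex losses on an $m$-dimensional normed space, there is a deterministic online algorithm whose loss plus motion is at most $m+1$ times the offline optimum [8].
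- **(F2)** For arbitrary nonnegative losses on an $n$-point metric space, there are a deterministic $(2n-1)$-competitive algorithm [11] and a randomized $O(\log^2n)$-competitive algorithm [12].
- **(F3)** In the *evasion game* on an $n$-point metric space, each request names a point that the player must not occupy, and the player pays for motion. This is the $(n-1)$-server problem. On every such space its competitive ratio is at least $n-1$ for deterministic players [13] and $\Omega(\log n)$ for randomized players [14].

**Lemma 1:** (a) A tracker may split $f_t$ into finitely many pieces $\theta_jf_t$, with $\theta_j\ge0$ and $\sum_j\theta_j=1$, and answer each piece separately. This yields a tracker for the original stream with no larger cost.

(b) Call a tracker *interpolating* if $z_t\in E_t$ for all $t$. An $R$-competitive tracker for single-sample streams yields an interpolating tracker whose expected length is at most $R$ times that of any interpolating sequence in $\mathcal E_\kappa$ starting at $E_0$, plus a constant.

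*Proof:* (a) As in [8], output the visited ellipse with the smallest value of $f_t$, and use the triangle inequality.

(b) Feed $z_t$ to the tracker $N_t$ times, where $N_t$ is so large that $2\delta\le N_t\delta^p/\lambda+2^{-t}$ for all $\delta\ge0$. Take the answer nearest to $z_t$, at distance $\delta$, and translate it by $\delta$ onto $z_t$. The resulting length is at most the original cost plus 1. An interpolating sequence incurs no loss on the repeated samples. ■

## III. Online Algorithm for the Tracking Problem

The problem is approximately convex on very small cells of ellipses. A bounded range of sizes and positions can therefore be handled by combining (F1) and (F2). The main difficulty is that there are infinitely many scales. Data that are expensive at the current scale might be cheap for both much smaller and much larger ellipses, and the tracker would then not know which way to go. Theorem 2 below rules this out, with a cost factor independent of $\kappa$.

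**Theorem 1:** For every $\kappa\ge1$ and $E_0\in\mathcal E_\kappa$, there are a deterministic and a randomized tracker with values in $\mathcal E_\kappa$ whose expected cost on every fixed stream of losses (2.2) is at most

$$R\,\big(\mathrm{OPT}_\kappa+a(E_0)\big). \tag{3.1}$$

Here $R=(2\kappa)^{O(1)}$ for the deterministic tracker and $R=O(\log^2(2\kappa))$ for the randomized one.

*Proof:* Let $c_0\le1\le C_0\le K$ be the numbers given by Theorem 2 below. The tracker works in phases. A phase has an anchor point $o$ and a radius $\rho$, initially the center and size of $E_0$. Put $r=\rho/(100K)$ and define the *working set*

$$\mathcal W=\{E\in\mathcal E_\kappa:\ d(E,o)\le4\rho,\ a(E)\ge c_0r\}. \tag{3.2}$$

During the phase we run the algorithm of Lemma 2 below. The phase ends when the least cost of a path in $\mathcal W$, on the losses of this phase, reaches $C_0\rho$. By continuity we can split the last loss so that this value is reached exactly. The remainder of that loss goes to the next phase.

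Call a path in $\mathcal E_\kappa$ on the completed phase *cheap* if it costs at most $\rho/100$. Call it *near* if its first ellipse is within $3\rho$ of $o$. There are two updates.

- **Up.** If no path is both cheap and near, keep $o$ and double $\rho$.
- **Down.** Otherwise choose such a path $E^-$. It cannot stay in $\mathcal W$, so at some time its size is below $c_0r\le\rho/100$. Let $o'$ be its center at that time. Replace $(o,\rho)$ by $(o',\rho/2)$.

The phases depend on the data only. By Lemma 2, phase $k$ has expected cost $O(R'\rho_k)$, including the move from the preceding phase, where $R'$ has the order claimed for $R$. It remains to bound $\sum_k\rho_k$.

In a down phase, $|o-o'|\le3.01\rho$ and $E^-$ stays within $2\rho/100$ of $o'$. Every cheap path $E^+$ starts within $3\rho/100$ of the start of $E^-$. Otherwise Theorem 2 would give a path in $\mathcal W$ of cost at most $C_0\rho/50$, and the phase would not have ended. Hence

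$$\text{in a down phase, every cheap path stays within }6\rho/100\text{ of }o'. \tag{3.3}$$

Fix a comparison sequence in $\mathcal E_\kappa$ starting at $E_0$. Let $J_k$ be its cost in phase $k$, including its first move. Let $D_k$ be its distance from $o_k$ just before that phase, and put $\Phi_k=\max(D_k-\rho_k,0)$. Then $\Phi_1=0$, and there are three cases.

1. If $J_k\le\rho_k/100$ and the phase is down, (3.3) gives $\Phi_{k+1}=0$.
2. If $J_k\le\rho_k/100$ and the phase is up, the sequence is not near. Thus $D_k>2.99\rho_k$, and $\Phi_{k+1}\le\Phi_k-0.99\rho_k$.
3. If $J_k>\rho_k/100$, then $\Phi_{k+1}-\Phi_k\le J_k+4\rho_k$.

In every case,

$$\tfrac12\rho_k\mathbf 1_{\{k\text{ is up}\}}+\Phi_{k+1}-\Phi_k\le451J_k.$$

Therefore $\sum_{\rm up}\rho_k\le902\,\mathrm{OPT}_\kappa$. Summing the changes of radius gives $\rho_{\rm last}+\frac12\sum_{\rm down}\rho_k=\rho_1+\sum_{\rm up}\rho_k$, where the last phase is the unfinished one. Consequently,

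$$\sum_k\rho_k=O\big(\mathrm{OPT}_\kappa+a(E_0)\big). \tag{3.4}$$

Finally, we check that one loss $f$ is never split among infinitely many phases. If it were, (3.4) would give $\rho_k\to0$. There would then be down phases of arbitrarily small radius consisting only of pieces of $f$.

If $f$ involves just one point, a stationary circle of radius $\rho$ through it is cheap, contradicting (3.3). If $f$ involves two distinct points, then $f^{1/p}$ is Lipschitz and bounded away from zero on small ellipses. For small $\rho$, the loss therefore varies by at most a factor of 2 on $\{E:d(E,o)\le4\rho\}$. A cheap near path then gives a stationary path in $\mathcal W$ of cost at most $\rho/50$, again a contradiction. Lemma 1(a) completes the proof. ■

**Theorem 2:** There are constants $0<c_0\le1\le C_0$, independent of $\kappa$, and a number $K=O(\kappa^5)$ with $K\ge C_0$, such that the following holds. Let $E^-$ and $E^+$ be paths in $\mathcal E_\kappa$ on the same stretch of losses, with costs adding up to $J$. Let $r>0$, and suppose their first ellipses are at distance at least $Kr+J$. Then there is a path $E'$ in $\mathcal E_\kappa$ of cost at most $C_0J$ such that, for all $t$,

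$$a(E'_t)\ge c_0r,\qquad d(E'_t,E^-_t)\le C_0r.$$

*Proof:* Rescale lengths and weights so that $r=1$. Interpolate both paths linearly in $(c,M)$, and let $V$ be the sum of their speeds. Then $\int V\le J$, and $d(E^-,E^+)\ge K$ at all times. Dots denote time derivatives, which exist almost everywhere.

We construct $E'$ with total length $O(\int V)$ and with

$$\operatorname{dist}(z,E')=O\big(\operatorname{dist}(z,E^+)\big)\qquad\text{for all }z\in E^-. \tag{3.5}$$

For an arbitrary point $z$, applying (3.5) at its nearest point on $E^-$ gives

$$\operatorname{dist}(z,E')=O\big(\operatorname{dist}(z,E^-)+\operatorname{dist}(z,E^+)\big).$$

This bounds the losses of $E'$ by $O(J)$.

Write $E^-=(c,M)$, $a=a(E^-)$ and $\delta=\operatorname{dist}(c,E^+)$. Let $a_0\le1/4$ be a small absolute constant, and put $c_0=a_0/3$. We use three rules.

- **Rule A**, valid when $a\ge a_0/3$: take $E'=E^-$.
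- **Rule B**, valid when $a\le a_0$ and $\delta\ge1$: take the unit circle about $c$.
- **Rule C**, valid when $a\le a_0$ and $\delta\le3$: take the ellipse constructed below.

Each rule will satisfy (3.5), have speed $O(V)$, and give $a(E')\ge c_0$ and $d(E',E^-)=O(1)$. For A and B this is immediate.

Select A if $a\ge2a_0/3$. Otherwise select B if $\delta\ge2$, and C if $\delta<2$. Keep the rule until the boundary of its range is reached, and then select again. A switch costs $O(1)$, and $\int V$ grows by at least $a_0/3$ between selections. So the switches cost $O(\int V)$ in total.

It remains to construct Rule C. Claim 1 in the Appendix replaces $E^+$ by a line. It provides an orthonormal frame $(e_x,e_y)$, whose origin and axes move at speed $O(V)$, in which $c=(0,c_y)$ with $c_y=O(1)$, and

$$|y|\le8\operatorname{dist}(z,E^+)\qquad\text{for all }z=(x,y)\in E^-. \tag{3.6}$$

Put $k=|Me_y|\in[a/\kappa,a]$ and $u_1=Me_y/k$. Let $u_2$ be $u_1$ turned by a right angle, and put $\alpha_i=e_x^TMu_i$. Then $|\alpha_i|\le a$, and the points of $E^-$ are

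$$x=\alpha_1s_1+\alpha_2s_2,\qquad y=c_y+ks_1,\qquad s_1^2+s_2^2=1.$$

Let $\theta$ be the point of $[-1,1]$ nearest to $-c_y/k$, so that $|s_1-\theta|\le|y|/k$. Define

$$q(x)=(x-\alpha_1\theta)^2-\alpha_2^2(1-\theta^2)=x^2+q_1x+q_0.$$

When $E^-$ meets the line $y=0$, the roots of $q$ are the crossing points. At every point of $E^-$,

$$
\begin{aligned}
|q(x)|&=\big|\alpha_1^2(s_1-\theta)^2+2\alpha_1\alpha_2s_2(s_1-\theta)+\alpha_2^2(\theta^2-s_1^2)\big|\\
&\le6a^2|s_1-\theta|\le6\kappa|y|.
\end{aligned}\tag{3.7}
$$

Also $|q_0|,|q_1|\le2a$. Since $\dot u_1$, $\dot u_2$ and $\dot\theta$ are $O(V/k)$, and $a/k\le\kappa$, we have

$$|\dot q_0|+|\dot q_1|=O(\kappa V). \tag{3.8}$$

If $\kappa<2$, let $E'$ be the circle $q(x)+y^2+2y=0$. Its radius lies in $[1,2]$, so the distance from $(x,y)$ to it is at most $|q(x)+y^2+2y|$. All the requirements follow from (3.6)–(3.8).

If $\kappa\ge2$, we cancel the factor $\kappa$ in (3.7) and (3.8) by making $E'$ flat and fixing its horizontal extent. For small $a_0$, the inverse function theorem gives $(b_0,b_1)$ near $(1,0)$, depending smoothly on $(q_0,q_1)$ with bounded derivatives, such that

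$$\frac{b_0^2-1}{1+b_1^2}=q_0,\qquad\frac{2b_0b_1}{1+b_1^2}=q_1.$$

Equivalently, $(b_0+b_1x)^2-(1-x^2)=(1+b_1^2)q(x)$. Let $E'$ be the ellipse

$$y=\frac2\kappa\Big(\pm\sqrt{1-x^2}-b_0-b_1x\Big). \tag{3.9}$$

For $(x,y)\in E^-$ we have $|x|\le a_0$. The upper arc of (3.9) at abscissa $x$ has height of absolute value

$$\frac2\kappa\cdot\frac{(1+b_1^2)|q(x)|}{\sqrt{1-x^2}+b_0+b_1x}=O(|y|),$$

by (3.7). Together with (3.6), this proves (3.5).

The ellipse (3.9) has center $(0,-2b_0/\kappa)$ and is a translate of the image of the unit circle under

$$T=\begin{bmatrix}1&0\\0&2/\kappa\end{bmatrix}\begin{bmatrix}1&0\\-b_1&1\end{bmatrix}.$$

Since $b_1$ is small, its size lies in $[1,2]$ and its axis ratio is at most $\kappa$. By (3.8), both its center and $T$ have speed $O(V)$. So does its shape matrix

$$(TT^T)^{1/2}=\frac{TT^T+(\det T)I}{\sqrt{\|T\|_F^2+2\det T}},$$

because the denominator is at least 1. The motion of the frame adds $O(V)$. ■

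The next proof uses the standard device of treating several online algorithms as the states of a task system; see, for example, [15].

**Lemma 2:** For the working set (3.2), there are a deterministic and a randomized online algorithm producing paths in $\mathcal E_\kappa$ within $5\rho$ of $o$, with expected cost at most $R'(J_{\mathcal W}+\rho)$. Here $J_{\mathcal W}$ is the least cost of a path in $\mathcal W$, and $R'$ is $(2\kappa)^{O(1)}$ and $O(\log^2(2\kappa))$, respectively.

*Proof:* Rescale so that $\rho=1$ and $o=0$. Take $\zeta=(2\kappa)^{-O(1)}$ from Claim 2, and let $\bar E_1,\dots,\bar E_n$ be a maximal $\zeta$-separated subset of $\mathcal W$. Then $n=O(\zeta^{-5})=(2\kappa)^{O(1)}$. Claim 2 gives an approximately convex cell $X_i$ around each $\bar E_i$. Split the losses so that each piece is at most $\zeta$ on every cell.

By Claims 2 and 3(a), there is an algorithm in $X_i$, with any starting point in $X_i$, whose cost is $O(J+\zeta)$ whenever some path in $X_i$ costs $J$. Let $A_i$ run this algorithm and restart it from its current position whenever its accumulated cost exceeds $C_1\zeta$.

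Each run costs $O(\zeta)$. If $C_1$ is a large constant, every path in $X_i$ pays at least $\zeta$ during each completed run. Hence on *every* stretch of losses, $A_i$ pays $O(J+\zeta)$, where $J$ is the cost of any path in $X_i$ on that stretch.

Now apply (F2) to the metric space $\{\bar E_1,\dots,\bar E_n\}$, taking the current cost of $A_i$ as the loss of state $i$. Output the ellipse of the selected $A_i$. A switch from $i$ to $j$ adds at most $d(\bar E_i,\bar E_j)+24\zeta\le25\,d(\bar E_i,\bar E_j)$. Our cost is therefore at most 25 times that of the task system algorithm.

To bound the offline optimum of the task system, follow an optimal path in $\mathcal W$. Choose a net point within $\zeta$ of the path, and keep it until the path is more than $3\zeta$ away. The path moves more than $2\zeta$ between changes. That motion pays, up to a constant, for the jump and for the additive $O(\zeta)$ of the next stretch. The offline optimum is thus $O(J_{\mathcal W}+\zeta)$, and Claim 3(b) finishes the proof. ■

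## IV. Limits of Adaptive Ellipse Fitting

**Theorem 3:** Let $\kappa$ be sufficiently large, and fix any $\lambda>0$. Suppose a tracker, which may output ellipses of any axis ratio, is $R$-competitive against $\mathcal E_\kappa$ on single-sample streams. Then $R=\Omega(\log\kappa)$. If the tracker is deterministic, then $R=\Omega(\kappa^{1/4})$.

By Lemma 1(b), we may assume that the tracker interpolates. As in the lower bound of [9], we make it play an evasion game. Here the game is built from a pencil of flat ellipses whose left tip is shortest at one chosen parameter value. Ellipses near that value must stretch horizontally to reach a probe point. The others reach it by a much smaller vertical shift.

Let $c_x$ be the abscissa of the center, and define the *state*

$$s(E)=\frac1{\max(2c_x-1,\,1/2)}\in(0,2].$$

This function is 8-Lipschitz. For $s\in[1/3,1/2]$, let $Q_s$ be the axis-parallel ellipse centered on the $x$-axis, with horizontal extent $[0,1+1/s]$ and vertical semi-axis $h$. Then $s(Q_s)=s$ and $d(Q_s,Q_{s'})\le9|s-s'|$.

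**Lemma 3:** Let $\epsilon,w,h>0$ be smaller than a suitable absolute constant. For every $s_*\in[0,2]$ and $B>0$ there is a finite sequence of points, called a *block*, with the following properties.

(i) An interpolating path whose ellipses all satisfy $a(E)\le B$ and $|s(E)-s_*|\le w$ has length at least $w$.

(ii) If $s\in[1/3,1/2]$ and $|s-s_*|\ge2w$, one can start at $Q_s$, interpolate the block in $\mathcal E_{2/h}$, and return to $Q_s$, with total length $O\big(\epsilon^2+h/(\epsilon w)\big)$.

*Proof:* Put $Y=y/h$. Let $L=1$ if $s_*\le3/2$, and $L=2$ otherwise. Consider the pencil

$$(Y^2+\epsilon s_*Y-x)+\sigma(x^2-Lx-\epsilon Y)=0. \tag{4.1}$$

Its base points lie on the parabola $x=Y^2+\epsilon s_*Y$ and satisfy

$$Y=0\qquad\text{or}\qquad(Y+\epsilon s_*)(Y^2+\epsilon s_*Y-L)=\epsilon.$$

For small $\epsilon$ the cubic has three distinct real roots, near $0$ and $\pm\sqrt L$, and none equals zero. So there is a set $Z$ of four base points, no three collinear. The ellipses through $Z$ are exactly the members of (4.1) with $0<\sigma<\infty$.

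Completing the square shows that member $\sigma$ is axis-parallel. Its horizontal extent is $[-\Delta,\,L+1/\sigma+\Delta]$, where $\Delta\ge0$ solves

$$\sigma\Delta^2+(L\sigma+1)\Delta=\epsilon^2(\sigma-s_*)^2/4. \tag{4.2}$$

Call an ellipse *admissible* if $a(E)\le B$ and $|s(E)-s_*|\le w$.

*Case $L=1$.* An admissible member of the pencil has $s(E)=\sigma$, so $\Delta\le\epsilon^2w^2/4$. There is therefore a $\delta>0$ such that every admissible ellipse within $\delta$ of all four points has leftmost abscissa greater than $-\epsilon^2w^2/3$. Otherwise a bounded sequence of pairs $(c,M)$ would have a limit containing $Z$ and violating the bound on $\Delta$. This limit is nondegenerate because $Z$ is not collinear.

A *cycle* lists $Z$ a total of $\lceil1/\delta\rceil$ times and then lists the probe $(-\epsilon^2w^2/2,0)$. The block consists of $\lceil6/(\epsilon^2w)\rceil$ cycles.

In each cycle, an admissible path either has length at least 1 or moves less than $\delta$ during some listing of $Z$. In the second case it comes within $\delta$ of all four points at once, and must then move at least $\epsilon^2w^2/6$ to reach the probe. This proves (i).

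For (ii), use the member $\sigma=s$. It is within $O(\epsilon^2+h)$ of $Q_s$, and its axis ratio is $1/(h\sqrt s)\le2/h$. By (4.2),

$$\Delta\ge\epsilon^2(s-s_*)^2/8\ge\epsilon^2w^2/2.$$

Thus it reaches the abscissa of the probe. Its arc to the left of $x=0$ lies between heights $0$ and $h\epsilon(s-s_*)$, so a vertical translation by at most $2h\epsilon$ puts it through the probe. Undo this translation after each probe. The listings of $Z$ require no motion, and the total length is $O(\epsilon^2+h/(\epsilon w))$.

*Case $L=2$.* Every ellipse through $Z$ has $2c_x>2$, and hence $s(E)<1$. None is admissible. By the same compactness argument, for some $\delta>0$ no admissible ellipse is within $\delta$ of all four points. Listing $Z$ a total of $\lceil1/\delta\rceil$ times gives (i). For (ii), the member $\sigma=s/(1-s)$ serves the whole block. It lies in $\mathcal E_{2/h}$ and is within $O(\epsilon^2+h)$ of $Q_s$. ■

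In both parts of the proof of Theorem 3, let $n$ be large and put

$$w=\frac1{60n},\qquad s_i=\frac13+10wi\quad(1\le i\le n).$$

### A. Deterministic Trackers

Take $\epsilon=w$ and $h=w^4$, with $n=\Theta(\kappa^{1/4})$ chosen so that $2/h\le\kappa$. When the tracker is at $E$, present the block with $s_*=s(E)$ and $B=a(E)+1$. The tracker changes its state by more than $w$, or increases its size by more than 1, or is subject to Lemma 3(i). In each case it moves at least $w/8$.

Consider $n$ offline sequences, the $i$th of which rests at $Q_{s_i}$ between blocks. At most one $s_i$ is within $2w$ of $s_*$. That sequence moves to a neighboring $Q_{s_j}$, serves the block from there, and returns, at cost $O(w)$. Each of the others pays $O(w^2)$ by Lemma 3(ii). Together they pay $O(w)$ per block.

After $N$ blocks, one of them has paid $O(Nw/n)$ plus a constant, while the tracker has paid at least $Nw/8$. Letting $N\to\infty$ gives $R=\Omega(n)=\Omega(\kappa^{1/4})$. ■

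### B. Randomized Trackers

Take $\epsilon=w^2$ and $h=w^7$, with $n=\Theta(\kappa^{1/7})$ chosen so that $2/h\le\kappa$. Let $S\subseteq\{1,\dots,n\}$ be nonempty. A *round* consists of the blocks for all $s_*\in w\mathbb Z\cap[0,2]$ at distance at least $2w$ from $\{s_i:i\in S\}$. Let $\Sigma(S,B)$ consist of $16/w$ rounds with size bound $B$.

This sequence has $O(w^{-2})$ blocks. By Lemma 3(ii), it can be served from any $Q_{s_i}$ with $i\in S$, returning there, at cost $O(w^2)$. On the other hand, during $\Sigma(S,B)$ the tracker does at least one of the following:

1. It brings its state within $3w$ of some $s_i$ with $i\in S$.
2. It moves at least 1.
3. It exceeds size $B$.

Indeed, suppose 1 and 3 fail. In each round, the grid point $s_*$ nearest to the first state of the round has its block in that round. Either the state changes by more than $w/2$, or Lemma 3(i) applies. Every round then costs at least $w/16$, which gives 2.

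We now build a player for the evasion game on $\{1,\dots,n\}$ with distance $|i-j|$. Let $W(i)$ be the least cost of serving the requests so far and then standing at $i$, and let $\mathrm{opt}=\min W$. The *support* $S$ is the set of $i$ such that $W(i)<W(j)+|i-j|$ for all $j\ne i$.

A request outside $S$ leaves $W$ unchanged. A request $j\in S$, which we call *effective*, raises $W(j)$ by at least 1, removes $j$ from the support, and changes no other value. So there are at most $\sum_iW(i)\le n(\mathrm{opt}+n)$ effective requests. Every $i$ satisfies $W(i)=W(j)+|i-j|$ for some $j\in S$. Backward induction therefore gives an optimal offline play that always lies in the current support.

Our player also stays in the support, so it can ignore ineffective requests. At the $k$th effective request it feeds $\Sigma(S,k)$ to the tracker, with $S$ the new support. If alternative 1 occurs, it moves to the corresponding $i$. Otherwise it records a *failure* and moves to any point of $S$.

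Let $\Lambda$ be the tracker's total length. Its size never exceeds $a(E_0)+\Lambda$, so there are at most $2\Lambda+a(E_0)$ failures. The moves into and out of a failure cost the player at most $2n$. Between consecutive successes at $i\ne j$, the state changes by at least $4w|i-j|$, so the tracker moves at least $w|i-j|/2$. The player thus pays $O(\Lambda/w)$ plus a constant.

Following the optimal offline play with the ellipses $Q_{s_i}$ costs

$$O(w)\,\mathrm{opt}+n(\mathrm{opt}+n)\,O(w^2)+\text{const}=O(w)\,\mathrm{opt}+\text{const}.$$

The samples do not depend on the tracker's coins, so the player is $O(R)$-competitive. By (F3), $R=\Omega(\log n)=\Omega(\log\kappa)$. ■

## V. Applications

*Noisy trajectories.* Let $E_t^*$ be any sequence in $\mathcal E_\kappa$ with $E_0^*=E_0$, and let $z_t$ be within $e_t$ of $E_t^*$. Take $p=2$. The randomized tracker, which needs only $\kappa$, $\lambda$ and $E_0$, satisfies

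$$\mathbb E\sum_t\big[\operatorname{dist}(z_t,E_t)^2+\lambda d(E_{t-1},E_t)\big]\le O(\log^2(2\kappa))\Big(\sum_t\big[e_t^2+\lambda d(E^*_{t-1},E^*_t)\big]+\lambda a(E_0)\Big).$$

The samples may cover only a short arc, and the ellipse may jump.

*Windows and discounting.* The geometric counterparts of the two criteria in [1] have weights $\pi_{t,i}=1$ on a sliding window, or $\pi_{t,i}$ proportional to $\gamma^{t-i}$. Both have the form (2.2), so Theorem 1 applies with a ratio independent of the window length and of $\gamma$.

*Exact interpolation.* Take $p=1$ and $\lambda=1/2$. Translating each $E_t$ onto $z_t$ does not increase the total cost. In particular, a circle can be moved online through any sequence of points with length $O(1)$ times the sum of the offline minimum and its initial radius.

*Unknown axis ratio.* Theorem 3 excludes a constant ratio against all ellipses, whatever step size, window or discount a method uses. A prior bound on $\kappa$ is nevertheless almost unnecessary.

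**Corollary 1:** If $E_0$ is a circle, one randomized tracker, with outputs of unrestricted axis ratio, satisfies (3.1) with $R=O((\log\kappa\,\log\log\kappa)^2)$ for all $\kappa\ge4$ simultaneously.

*Proof:* For $i\ge1$, let $A_i$ be the randomized tracker for axis ratio $2^{2^i}$. Let $U_i(t)\ge a(E_0)$ be its bound (3.1) at time $t$. This bound is nondecreasing and depends only on the data.

Keep a budget $B$, initially $a(E_0)$. At time $t$, double $B$ until some $i$ has $i^2U_i(t)\le B$, and copy $A_i$ for the least such $i$. For a fixed $B$, each $A_i$ is used on at most one interval. If switches are routed through $E_0$, that interval has expected cost at most $2B/i^2$. Summing over $i$ and over budgets gives $O(\min_i i^2U_i(T))$. Take the least $i$ with $2^{2^i}\ge\kappa$. ■

The exact deterministic exponent remains open, as does the gap between $\log\kappa$ and $\log^2\kappa$.

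## VI. Appendix

- Replacing the large ellipse by a line in Theorem 2.

**Claim 1:** Let $K=C\kappa^5$ with $C$ a sufficiently large constant. While Rule C is valid, there is an affine function $\ell(z)=l_0+l\cdot(z-c)$ such that

$$\tfrac12\le|l|\le2,\qquad|l_0|\le7,\qquad|\dot l_0|+|\dot l|=O(V),$$

and $|\ell(z)|\le4\operatorname{dist}(z,E^+)$ on $E^-$. The implied constant does not grow with $C$. The frame in (3.6) is obtained by taking $e_y=l/|l|$ and placing the origin at the projection of $c$ onto $\{\ell=0\}$.

*Proof:* Write $E^+=(c_+,M_+)$, with size $a_+$. Since $K\le d(E^-,E^+)\le2a_++4$, we have $a_+\ge K/4$. Put

$$\eta=4\kappa^2/K,\qquad v=M_+^{-1}(c-c_+),\qquad\nu=M_+^{-1}v.$$

Then $\big||v|-1\big|\le3\kappa/a_+\le1/2$ and $1/(2a_+)\le|\nu|\le2\kappa/a_+$. The curve $E^+$ is the zero set of

$$G(z)=g_0+g\cdot(z-c)+(z-c)^TH(z-c),$$

where

$$g_0=\frac{|v|^2-1}{2|\nu|},\qquad g=\frac\nu{|\nu|},\qquad H=\frac{M_+^{-2}}{2|\nu|}.$$

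We have $\|H\|\le\eta$, so $|\nabla G|\le2$ within distance 5 of $c$. Hence $|g_0|\le6$, and $|G(z)|\le2\operatorname{dist}(z,E^+)$ on $E^-$.

Differentiation gives $\dot v=M_+^{-1}\xi$, where $\xi=\dot c-\dot c_+-\dot M_+v=O(V)$. Also $\dot\nu=M_+^{-1}(\dot v-\dot M_+\nu)$, so $|\dot\nu|/|\nu|=O(\eta V)$. Using $v\cdot\dot v=\nu\cdot\xi$, we obtain

$$|\dot g_0|=O(V),\qquad|\dot g|+\|\dot H\|=O(\eta V). \tag{6.1}$$

Put $m=|Mg|\in[a/\kappa,a]$. At the point $z=c+Mu$ of $E^-$,

$$G=m(\tau+e\cdot u+u^T\Gamma u),\qquad\tau=g_0/m,\quad e=Mg/m,\quad\Gamma=MHM/m.$$

Here $|e|=1$ and $\|\Gamma\|\le\eta a^2/m\le\eta\kappa a$.

For $|\tau|\le2$, $|e|=1$ and small $\Gamma$, there are smooth functions $\beta_0,\beta,\mu$ of $(\tau,e,\Gamma)$, vanishing at $\Gamma=0$, such that on the unit circle

$$\tau+e\cdot u+u^T\Gamma u=\big(\tau+\beta_0+(e+\beta)\cdot u\big)(1+\mu\cdot u). \tag{6.2}$$

To see this, note that both sides lie in the five-dimensional space of trigonometric polynomials of degree at most two. The differential of the right side at zero is

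$$(\beta_0,\beta,\mu)\mapsto\beta_0+\beta\cdot u+(\tau+e\cdot u)(\mu\cdot u).$$

It is injective, because its second harmonic vanishes only when $\mu=0$. The implicit function theorem and compactness give (6.2), with absolute bounds on the first two derivatives. In particular, the three functions and their partial derivatives in $(\tau,e)$ are $O(\|\Gamma\|)$.

Let $\bar\tau$ be the point of $[-2,2]$ nearest to $\tau$. Evaluate $\beta_0$ and $\beta$ at $(\bar\tau,e,\Gamma)$, and set

$$l_0=g_0+m\beta_0,\qquad l=g+mM^{-1}\beta.$$

If $|\tau|\le2$, then (6.2) gives $|\ell|\le2|G|$ on $E^-$. If $|\tau|>2$, then $|G|\ge m/2$ and $|\ell-G|=O(m\|\Gamma\|)\le m/2$ on $E^-$, with the same conclusion. The corrections to $g_0$ and $g$ are $O(\eta\kappa^2)$, which gives the bounds on $|l_0|$ and $|l|$.

Finally, (6.1) gives $\dot m=O(V)$, shows that $\dot e$ and $\dot{\bar\tau}$ are $O(V/m)$, and gives $\|\dot\Gamma\|=O(\eta\kappa^2V)$. Therefore $\dot\beta_0$ and $\dot\beta$ are $O(\eta\kappa^2V)$. The matrix $mM^{-1}$ has norm at most $\kappa$ and derivative $O(\kappa^2V/a)$, while $|\beta|=O(\eta\kappa a)$. Thus

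$$|\dot l_0|+|\dot l|=O(V+\eta\kappa^3V)=O(V).\qquad■$$

- Approximate convexity of small cells in Lemma 2.

**Claim 2:** Take $\rho=1$ and $o=0$ in (3.2). There is a number $\zeta=(2\kappa)^{-O(1)}$, at most $1/12$, such that each $\bar E\in\mathcal W$ has a cell $X\subset\mathcal E_\kappa$ with the following properties.

(a) $X$ contains all members of $\mathcal E_\kappa$ within $3\zeta$ of $\bar E$, and lies within $12\zeta$ of $\bar E$.

(b) $X$ can be identified with a compact convex set in a five-dimensional normed space, whose distance is within a factor of 2 of $d$.

(c) For each $z$, the function $\operatorname{dist}(z,\cdot)$ on $X$ is within a factor of 2 of a nonnegative convex function on that space.

*Proof:* Let $\bar c$ be the center of $\bar E$. Represent nearby ellipses by quadratics

$$F(z)=(z-\bar c)^TA(z-\bar c)-2b\cdot(z-\bar c)-1,$$

so that $c=\bar c+A^{-1}b$ and $M=\sqrt{1+b^TA^{-1}b}\,A^{-1/2}$. Let $\bar F$ represent $\bar E$.

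The semi-axes of $\bar E$ lie between $(2\kappa)^{-O(1)}$ and 4. So this change of coordinates and its inverse have first and second derivatives bounded by $(2\kappa)^{O(1)}$, on balls of radius $(2\kappa)^{-O(1)}$. Give $(A,b)$-space the norm that makes the differential at $\bar F$ an isometry onto the norm (2.1). If $\zeta$ is a sufficiently high power of $1/(2\kappa)$, both maps are 2-Lipschitz on balls of radius $12\zeta$.

Let $X$ consist of the quadratics within $6\zeta$ of $\bar F$ that satisfy $\lambda_{\max}(A)\le\kappa^2\lambda_{\min}(A)$. This set is convex, and (a) and (b) hold.

For (c), if $\operatorname{dist}(z,\bar E)>24\zeta$, use the constant function $\operatorname{dist}(z,\bar E)$. Otherwise use $|F(z)|/|\nabla\bar F(z)|$, which is convex in $F$. We have $|\nabla\bar F|\ge1/2$ on $\bar E$. We may therefore choose $\zeta$ so that, for all $F\in X$, the gradient of $F$ differs from $\nabla\bar F(z)$ by at most $|\nabla\bar F(z)|/10$ on the disc of radius $100\zeta$ about $z$.

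The nearest point of the ellipse $E=\{F=0\}$ is within $36\zeta$ of $z$, so $|F(z)|\le1.1\,|\nabla\bar F(z)|\operatorname{dist}(z,E)$. Conversely, moving from $z$ along $\pm\nabla\bar F(z)$ reaches $E$ within distance $|F(z)|/(0.9\,|\nabla\bar F(z)|)\le44\zeta$. ■

- The forms of (F1) and (F2) used in Lemma 2.

**Claim 3:** (a) In dimension five, the algorithm of (F1) can be confined to a compact convex set $X$ containing its starting point, with ratio $O(1)$ against sequences in $X$.

(b) Given an algorithm in (F2) of ratio $R'\ge1$, there is one that chooses its own starting state and has expected cost at most $R'(\mathrm{opt}+2D)$. Here $D$ is the diameter of the space, and opt is the offline optimum with a free start.

*Proof:* (a) Replace the norm by a Euclidean one, losing a constant factor. Add to each loss the distance to $X$, multiplied by a bound on the subgradients of that loss over $X$. Project each answer onto $X$. Projection does not increase motion, and the original loss at the projection is at most the modified loss at the answer.

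(b) The algorithm's expected cost minus $R'$ times the offline optimum is bounded above over all histories. Choose a history that comes within $D$ of the supremum, and simulate it before the real input begins. Appending the real input raises the offline optimum by at most $\mathrm{opt}+D$. It therefore raises the expected cost by at most $R'(\mathrm{opt}+D)+D$. ■
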